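# How many latent coordinates does a smooth dynamic network need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic latent space models write the log-odds of a time-varying network as a baseline plus the Gram matrix of smooth latent trajectories. Available error rates assume regularity of these trajectories, although they are not identified. We assume regularity only of the Gram matrix and determine how many coordinates are then needed. If it has rank at most $r$ and $\beta$ square-integrable derivatives, then $r\lceil\beta/2\rceil$ smooth coordinates are sufficient, and in general necessary, to approximate it at the optimal rate. The constants do not depend on the number of nodes, and there are no eigenvalue conditions. The same threshold governs inference under Gaussian process priors of the Durante–Dunson type. At or above it, the posterior contracts adaptively at the minimax rate, up to logarithms. Below it, the posterior can be polynomially slower even though the model is correctly specified. When the dimension has a prior, there is a fixed block model of rank at most $r$ for which the posterior selects at least $r\lceil\beta/2\rceil$ coordinates.

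## 1. Introduction

Friendships, alliances and co-movements of financial indices are often recorded as a sequence of symmetric binary matrices on a fixed set of $V$ units. Latent space models (Hoff et al., 2002; Sarkar and Moore, 2005) describe such data through a few unobserved coordinates per unit. In the continuous-time model of Durante and Dunson (2013), the log-odds matrix is a baseline plus $X(t)X(t)'$, and the entries of the $V\times H$ matrix $X(t)$ are Gaussian processes. Low rank pools information across units, smoothness pools it across time, and a shrinkage prior is meant to find the dimension.

This construction presumes that a matrix function which is smooth and of low rank can be described by a few smooth coordinates. Consider, however, a single factor whose strength nearly vanishes, $G(t)=(t^2+w^2)vv'$ with $w$ small. Its one-column factor $(t^2+w^2)^{1/2}v$ almost has a corner, while the two-column factor $[tv,\ wv]$ is linear. The flexibility arguments of Durante and Dunson (2013) take $H\ge V$ and give no rates, so they do not address this conflict between parsimony and smoothness.

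Later theory places its assumptions directly on the latent coordinates. Zhao et al. (2024) obtain near-minimax rates for fractional and variational posteriors, when the dimension is known and the latent increments are controlled. For Lipschitz trajectories of known dimension observed at $T$ times, Loyal (2024) bounds the mean squared error of the log-odds by order $(VT)^{-2/5}$. MacDonald et al. (2022) require latent processes that splines approximate well and that stay well conditioned. Dalla Riva (2026) studies the difficulties caused by time-varying rotations. These works do not provide rates under smoothness of the network alone, which is the natural assumption when factors can appear, merge or fade.

A separate literature concerns sums of squares. A nonnegative $C^{2m}$ function of one variable is a sum of two squares of $C^m$ functions (Bony, 2005), so this exact factorization gives up half of the derivatives. Korobenko and Sawyer (2021) treat matrix functions under further differential inequalities. For positive semidefinite univariate matrix polynomials, one extra column always suffices (Blekherman et al., 2019; Hanselka and Sinn, 2019). These results might suggest that $r+1$ coordinates are enough for a network of rank $r$.

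We show that the correct number is
$$H_0=r\lceil\beta/2\rceil,$$
where $\beta$ is the number of derivatives of the network. With $H_0$ coordinates, approximation loses no smoothness, uniformly in $V$ and through arbitrary changes of rank. With fewer, a polynomial factor can be lost. Exploiting more smoothness therefore requires more coordinates, and the true dimension suffices in general only for $\beta\le2$. We then prove that the same threshold determines the posterior contraction rate, and that it can make the posterior on the dimension inconsistent.

Section 2 contains the model, the approximation theorems and the prior. Section 3 studies the posterior, and Section 4 discusses the scope of the results. The longer proofs are in the Appendix.

## 2. Dynamic Latent Space Model

### 2.1 Notation and Motivation

We observe symmetric binary matrices $Y_t$ at $t\in\{1/T,2/T,\dots,1\}$, with independent entries
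$$y_{ij,t}\sim \mathrm{Bern}\{\pi_{ij}(t)\},\qquad \pi_{ij}(t)=\frac1{1+e^{-s_{ij}(t)}},\qquad i>j .$$
The model for $S(t)=[s_{ij}(t)]$ is
$$S(t)=\mu(t)1_V1_V'+X(t)X(t)', \tag{1}$$
where $X(t)$ has rows $x_i(t)'\in\mathbb R^H$. Put $N=VT$ and $n=TV(V-1)/2$. Our loss is
$$d_T(\pi,\pi^*)^2=\frac1n\sum_t\sum_{i>j}\{\pi_{ij}(t)-\pi^*_{ij}(t)\}^2 .$$
Let $\nu_T$ be the uniform distribution on the observation times, and let $\nu_\infty$ be Lebesgue measure on $[0,1]$. We write $\|\cdot\|$ for the Frobenius norm. A prime denotes transposition without complex conjugation.

Fix integers $r,\beta\ge1$, and set $k=\lceil\beta/2\rceil$ and $H_0=rk$. Define the Sobolev norm by $\|G\|_\beta^2=\sum_{l=0}^\beta\int_{-1}^2\|G^{(l)}(t)\|^2dt$. Let $\mathcal G_V(r,\beta)$ be the set of $V\times V$ matrix functions on $[-1,2]$ that have finite norm and are positive semidefinite of rank at most $r$ at every time. The true log-odds are assumed to lie in
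$$\mathcal S_V(r,\beta,L)=\big\{\mu^*1_V1_V'+G:\ G\in\mathcal G_V(r,\beta),\ \|G\|_\beta\le LV,\ \|\mu^*\|_\beta\le L\big\}.$$
The interval $[-1,2]$ expresses that the network continues beyond the observation window, and any neighborhood of $[0,1]$ would serve. For suitable $L$, the class contains the networks generated by a baseline and $r$ latent coordinates with uniformly bounded Sobolev norms. Its definition makes no reference to a factorization.

The constants $c,C>0$ may change from line to line. They do not depend on $V$ or $T$ unless we say so.

### 2.2 Latent space representation

We measure the regularity of trajectories by the width of the complex neighborhood to which they extend. Let
$$\Omega_K=\{z\in\mathbb C:\mathrm{dist}(z,[0,1])\le1/K\}.$$
Up to logarithms, a bounded holomorphic function on $\Omega_K$ has $K$ effective parameters, as does a squared exponential Gaussian process with length scale $1/K$. Without a rank constraint, $K$ parameters approximate a function of smoothness $\beta$ at the classical rate $K^{-\beta}$. Theorem 1 states that Gram matrices with $H_0$ columns do equally well.

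**Theorem 1.** *There are $c,C>0$, depending only on $r$ and $\beta$, with the following property. For every $V$, every $G\in\mathcal G_V(r,\beta)$ and every integer $K\ge1$, there is a function $X_K:\mathbb R\to\mathbb R^{V\times H_0}$ that extends holomorphically to $|\mathrm{Im}\,z|\le c/K$, satisfies $\|X_K(z)\|^2\le C\|G\|_\beta$ there, and obeys*
$$\int\|X_KX_K'-G\|^2\,d\nu_T\le CK^{-2\beta}\|G\|_\beta^2\qquad\text{for all }K\le T\le\infty .$$

The idea is as follows. On an interval of length $1/K$, a small perturbation of $G$ has a polynomial factor of degree $k$, with many columns but a negligible leading coefficient. This factor is essentially determined by its values at $k$ times, and each value is nearly of rank $r$. Its rows therefore lie close to a space of dimension $rk$. The main work is to join these spaces holomorphically in time without adding dimensions.

The obstruction to using fewer columns appears at complex times. For $\beta\ge3$ and $0<w\le1$, put $\theta=w^{(\beta+3/2)/k}$ and define the $k\times k$ matrix
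$$\Gamma^w_{uv}(t)=\theta^{\,2(k-1)-u-v}\,(t^2+w^2)^{u+v-(k-1)},\qquad u,v=0,\dots,k-1. \tag{2}$$
It is positive semidefinite of rank one for real $t$. Its entries above the antidiagonal are very small. Deleting them leaves a matrix polynomial that has full rank $k$ at $t=\mathrm iw$, and any accurate holomorphic approximation inherits this rank.

To obtain one example that works at all resolutions, take a smooth $\chi\ge0$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Set
$$G^\circ(t)=\sum_{m\ge2}m^{-2\beta-2}\,\chi\{4m^2(t-1/m)\}\;I_r\otimes\Gamma^{2^{-m}}(t-1/m). \tag{3}$$

**Theorem 2.** *Let $\beta\ge3$. Then $G^\circ\in\mathcal G_{H_0}(r,\beta)$, and for all $b,\xi>0$ there is $K_0$ such that the following holds. If $K\ge K_0$, $K^{1+\xi}\le T\le\infty$, and $Z$ is an $H_0\times H_0$ holomorphic matrix function on $\Omega_K$ with $\|Z\|\le K^b$ and $\det Z\equiv0$, then*
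$$\int\min\{\|Z-G^\circ\|^2,1\}\,d\nu_T\ge K^{-2\beta+1/(2k)} .$$

**Corollary 3.** *Theorem 1 holds with $H$ columns in place of $H_0$ if and only if $H\ge r\lceil\beta/2\rceil$.*

**Proof.** For sufficiency, add zero columns. For necessity when $\beta\le2$, take $G=I_r$. When $\beta\ge3$ and $H<H_0$, apply Theorem 2 to $Z=X_KX_K'$ on $\Omega_{K/c}$. ∎

### 2.3 Prior Specification

We use the Gaussian process prior of Durante and Dunson (2013) with two changes. The length scales are random, as in van der Vaart and van Zanten (2009), and the column scales are bounded. Fix $H$ and let
$$\mu=W_0,\qquad x_{ih}=\sigma_hW_{ih},\qquad i\le V,\ h\le H.$$
Given positive variables $a_\ell$, the $VH+1$ processes $W_\ell$ are independent, centered and Gaussian, with covariances $\exp\{-a_\ell^2(t-s)^2\}$. The vector $\sigma\in[0,1]^H$ is independent of all these variables. The prior $\Pi$ does not depend on $T$, and for constants $c_0\in(0,1]$ and $C_0$ it satisfies

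- **(P1)** $\mathbb E_\Pi\exp(c_0\sum_\ell a_\ell)\le e^{C_0V}$;
- **(P2)** $\Pi(A\le a_\ell\le2A\text{ for all }\ell)\ge e^{-C_0VA}$ for all $A\ge1$;
- **(P3)** $\Pi(\min_h\sigma_h\ge c_0)\ge e^{-C_0V}$.

Conditions (P1) and (P2) hold for independent standard exponential $a_\ell$. They also hold for one common exponential variable with rate $V$. Condition (P3) holds for the multiplicative gamma prior $\sigma_h^{-2}=\prod_{l\le h}\vartheta_l$ with each $\vartheta_l$ restricted to $[1,\infty)$. It also allows atoms at zero, so the number of active coordinates
$$H_+=\#\{h:\sigma_h>0\}$$
may be random, even with a penalty as strong as $\Pi(H_+=h)\propto e^{-hV}$.

Theorem 1 yields a quantitative form of large support in which $H$ does not grow with $V$. Write
$$\epsilon_N=N^{-\beta/(2\beta+1)}.$$
We assume $T^{2\beta}\ge V$, which says that the observation times are at least as dense as the optimal bandwidth $N^{-1/(2\beta+1)}$.

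**Theorem 4.** *Let $H\ge H_0$ and $T^{2\beta}\ge V$. For all large $N$ and every $S^*\in\mathcal S_V(r,\beta,L)$,*
$$\Pi\Big[\frac1n\sum_t\sum_{i>j}\{s_{ij}(t)-s^*_{ij}(t)\}^2\le C\epsilon_N^2\Big]\ge\exp(-Cn\epsilon_N^2\log^3N).$$

## 3. Posterior contraction

### 3.1 Estimating the edge probabilities

The results below concern the ordinary, untempered posterior. The prior does not involve $r$, $\beta$ or $L$, so one prior adapts to all pairs with $r\lceil\beta/2\rceil\le H$.

**Theorem 5.** *Let $H\ge H_0$, and let $N\to\infty$ with $T^{2\beta}\ge V\ge2$. Then*
$$\sup_{S^*\in\mathcal S_V(r,\beta,L)}\mathbb E_{S^*}\Pi\{d_T(\pi,\pi^*)>\epsilon_N\log^3N\mid Y\}\to0 .$$
*The rate is minimax up to the logarithmic factor: for large $N$,*
$$\inf_{\hat\pi}\ \sup_{S^*\in\mathcal S_V(r,\beta,L)}\mathbb E_{S^*}\,d_T(\hat\pi,\pi^*)^2\ge c\,\epsilon_N^2 .$$

For the converse, let $\beta\ge3$ and $V\ge V_0=2(H_0+1)$. Give node $i$ the label $u(i)=i\bmod(H_0+1)$. Index $G^\circ$ by $1,\dots,H_0$, border it with a zero row and column indexed by $0$, and set
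$$s^\circ_{ij}(t)=G^\circ_{u(i)u(j)}(t).$$
This is a dynamic block model whose connection functions depend on neither $V$ nor $T$. It belongs to $\mathcal S_V(r,\beta,L)$ with $L=\|G^\circ\|_\beta$. By (2) and (3), it has the exact form (1) with $r$ continuous coordinates.

**Theorem 6.** *Let $\beta\ge3$, $r\le H<H_0$ and $\rho=1/\{4k(2\beta+1)^2\}$. For every fixed $V\ge V_0$,*
$$\liminf_{T\to\infty}\ \mathbb E_{S^\circ}\Pi\{d_T(\pi,\pi^\circ)\le\epsilon_NN^{\rho}\mid Y\}=0 .$$

Thus Theorem 5 fails by a polynomial factor for every $H$ from $r$ to $H_0-1$. The freedom to choose shorter length scales does not compensate for the missing coordinates.

### 3.2 Learning the latent dimension

When the prior makes the additional coordinates available, the posterior uses them.

**Theorem 7.** *Let $\beta\ge3$, $H\ge H_0$ and $\kappa>1/(2\beta)$. If $N\to\infty$ with $V\ge V_0$ and $T\ge V^\kappa$, then*
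$$\mathbb E_{S^\circ}\Pi\{H_+\ge r\lceil\beta/2\rceil\mid Y\}\to1,$$
*although $S^\circ(t)$ has rank at most $r$ for every $t$.*

For example, take $H=10$, $r=1$ and $\beta=19$. There is then a network of rank at most one for which the posterior activates all ten coordinates. The number of active coordinates reflects temporal regularity as well as the rank of the snapshots.

## 4. Discussion

Modeling a smooth low-rank network through smooth latent coordinates costs at most logarithmic factors, provided that $H\ge r\lceil\beta/2\rceil$. This supports the practice of fitting a generous truncation level, and it cautions against refitting with the estimated rank. Theorem 7 counts coordinates that are exactly nonzero. The additional coordinates may be small, so the theorem does not rule out estimating the rank by thresholding eigenvalues. Theorems 1 and 2 do not involve the likelihood and also apply to low-rank components of time-varying covariance matrices.

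We have treated integer smoothness and equally spaced times, and we have not optimized the logarithms or the exponents in the lower bounds. Theorem 6 gives failure along a subsequence for each fixed $V$, and the exact rate below the threshold remains open. The lower bounds use trajectories whose resolution is constant over time. They do not cover locally adaptive priors such as that of Durante and Dunson (2016).

## 5. Appendix

### Proof of Theorem 1

Constants here depend only on $r$ and $\beta$. Write $\langle t\rangle=(1+t^2)^{1/2}$, and let $\|\cdot\|_1$ and $\|\cdot\|_{\rm op}$ be the nuclear and operator norms.

By homogeneity, assume $\|G\|_\beta=1$. Multiply $G$ by a fixed smooth nonnegative cutoff that equals one on $[0,1]$ and is supported in $(-1,2)$. Then replace $G(t)$ by $G(t/K)$. The new $G$ is positive semidefinite of rank at most $r$ on all of $\mathbb R$, and
$$\sup_t\|G(t)\|\le C,\qquad\int_{\mathbb R}\|G^{(\beta)}\|^2\le CK^{1-2\beta}.$$

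**Step 1: local polynomial factors.** For $j\in\mathbb Z$, let $m_j=\sup_{R\ge1}R^{-1}\int_{j-R}^{j+R}\|G^{(\beta)}\|$. The Hardy–Littlewood maximal function of $\|G^{(\beta)}\|$ is at least $m_j/4$ on $[j-1/2,j+1/2]$. The maximal inequality in $L^2$ therefore gives $\sum_jm_j^2\le CK^{1-2\beta}$.

The Taylor polynomial of degree $\beta-1$ at $j$ differs from $G(t)$ by at most $m_j\langle t-j\rangle^\beta$. Let $P_j$ be the Lagrange interpolant of $G$ at $j,\dots,j+\beta-1$. Its difference from the Taylor polynomial interpolates the Taylor remainder. Hence, with $\delta_j=Cm_j$,
$$\|G(t)-P_j(t)\|\le\delta_j\langle t-j\rangle^{2k}\quad(t\in\mathbb R),\qquad\sum_j\delta_j^2\le CK^{1-2\beta}. \tag{4}$$

Let $\Lambda_j$ be the orthogonal projection onto the sum of the ranges of $G(j),\dots,G(j+\beta-1)$. Its rank is at most $\beta r$, and $P_j=\Lambda_jP_j\Lambda_j$. By (4), the matrix polynomial
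$$M_j(t)=P_j(t)+\delta_j\langle t-j\rangle^{2k}\Lambda_j$$
is positive semidefinite on $\mathbb R$. Since $M_j(t)-G(t)$ has rank at most $(\beta+1)r$,
$$\|M_j(t)-G(t)\|_1\le C\delta_j\langle t-j\rangle^{2k}. \tag{5}$$

Every real symmetric $V\times V$ matrix polynomial that is positive semidefinite on $\mathbb R$ equals $AA'$ for a real $V\times(V+1)$ matrix polynomial $A$ (Hanselka and Sinn, 2019, Corollary 2.8). Write $M_j=A_jA_j'$. We have $\|A_j(t)\|^2=\mathrm{tr}\,M_j(t)$ and $\deg P_j<2k$. It follows that $A_j$ has degree at most $k$, and that its coefficient of $t^k$ has squared norm $\delta_j\,\mathrm{tr}\,\Lambda_j\le C\delta_j$.

By (5), $\|A_j(t)\|\le C\langle t-j\rangle^k$ on $\mathbb R$. Interpolation at $j,\dots,j+k$ extends this to $\|A_j(z)\|\le C(1+|z-j|)^k$ on $\mathbb C$.

**Step 2: one factor with infinitely many columns.** We combine the local factors through a partition of unity by squares, as in Fefferman and Phong (1978), but with weights that never vanish:
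$$\psi_j(z)=\mathrm{sech}(z-j)\Big\{\sum_{l\in\mathbb Z}\mathrm{sech}^2(z-l)\Big\}^{-1/2}.$$
The sum in braces is periodic and positive on $\mathbb R$. So there is $\eta_0\in(0,1]$ such that, on $|\mathrm{Im}\,z|\le\eta_0$, the $\psi_j$ are holomorphic and nonzero, have uniformly bounded logarithmic derivatives, and satisfy $|\psi_j(z)|\le Ce^{-|\mathrm{Re}\,z-j|}$. Also $\sum_j\psi_j^2=1$.

Define the block row
$$F(s,t)=[\psi_j(s)A_j(t)]_{j\in\mathbb Z}.$$
For real arguments its $V$ rows belong to $\mathcal H=\ell^2(\mathbb Z;\mathbb R^{V+1})$. The function $F(z,z)$ is holomorphic on the strip, with $\|F(z,z)\|\le C$.

Let $D(s,z)$ be the diagonal operator that multiplies block $j$ by $\psi_j(z)/\psi_j(s)$. For $s,z$ in the strip,
$$F(z,t)=F(s,t)D(s,z),\qquad D(s,z)^{-1}=D(z,s),\qquad\|D(s,z)-I\|_{\rm op}\le e^{C|z-s|}-1. \tag{6}$$
For real $s$, put $\bar\delta(s)=\sum_je^{-|s-j|}\delta_j$. Then $\bar\delta(s)\le e^{|s-t|}\bar\delta(t)$, and $\sum_{l\in\mathbb Z}\bar\delta(l)^2\le CK^{1-2\beta}$ by Young's inequality. From (5),
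$$\|F(s,t)F(s,t)'-G(t)\|_1\le C\bar\delta(s)\qquad\text{for real }s,t\text{ with }|s-t|\le k. \tag{7}$$

**Step 3: reduction to dimension $rk$.** For a subspace $U\subset\mathcal H$, let $E_U$ be the orthogonal projection onto $U^\perp$. Call $U$ *good at $s$* if $\dim U=H_0$ and
$$\|F(s,t)E_U\|\le C\bar\delta(s)^{1/2}\langle t-s\rangle^k\qquad\text{for all }t\in\mathbb R. \tag{8}$$
The square of the left side is the sum of the squared distances from the rows of $F(s,t)$ to $U$.

Fix an integer $l$. For $t=l,\dots,l+k-1$, let $O_t$ be the orthogonal projection onto the range of $G(t)$. Then $O_tF(l,t)$ has rank at most $r$, and (7) gives $\|(I-O_t)F(l,t)\|^2\le C\bar\delta(l)$. Choose $U_l$ of dimension $rk$ containing the row spaces of the $k$ matrices $O_tF(l,t)$.

The polynomial $t\mapsto F(l,t)E_{U_l}$ has degree at most $k$. Its values at these $k$ times have norm at most $C\bar\delta(l)^{1/2}$. By Step 1, so does its coefficient of $t^k$. These data determine the polynomial by interpolation, and (8) follows. Thus $U_l$ is good at $l$.

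**Step 4: a Lipschitz family of good subspaces.** Two operations preserve goodness, each at the cost of a bounded factor in (8).

First, if $U$ is good at $s$ and $|s_1-s|\le1$, then $D(s,s_1)U$ is good at $s_1$, by (6).

Second, let $U$ and $\tilde U$ both be good at $s$. The principal angle decomposition gives an orthonormal basis $(e_i)$ of $U$, orthonormal vectors $(f_i)$ in $U^\perp$ and angles $\alpha_i\in[0,\pi/2]$ such that the frame
$$\cos(\tau\alpha_i)e_i+\sin(\tau\alpha_i)f_i,\qquad i=1,\dots,H_0, \tag{9}$$
spans $U$ at $\tau=0$ and $\tilde U$ at $\tau=1$. Let $U(\tau)$ be its span for $\tau\in[0,1]$. Then $U(\tau)^\perp$ is the orthogonal sum of a fixed subspace and the lines through
$$n_i(\tau)=-\sin(\tau\alpha_i)e_i+\cos(\tau\alpha_i)f_i .$$
If $\alpha_i=0$, this vector is constant. Otherwise
$$n_i(\tau)=\frac{\sin\{(1-\tau)\alpha_i\}}{\sin\alpha_i}\,n_i(0)+\frac{\sin(\tau\alpha_i)}{\sin\alpha_i}\,n_i(1),$$
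and both coefficients lie in $[0,1]$. Hence $\|E_{U(\tau)}x\|^2\le2\|E_Ux\|^2+2\|E_{\tilde U}x\|^2$ for every $x$, so $U(\tau)$ is good at $s$.

Apply the second operation to $U_l$ and $D(l+1,l)U_{l+1}$, which are both good at $l$. Write the frame (9) as an isometry $Q_l(\tau):\mathbb R^{H_0}\to\mathcal H$. For $s\in[l,l+1]$, put $R_l(s)=D(l,s)Q_l(s-l)$. The range of $R_l(s)$ is good at $s$. It equals $U_l$ at $s=l$ and $U_{l+1}$ at $s=l+1$.

By (6), the $R_l$ are uniformly Lipschitz, with singular values bounded above and below. The isometries $R_l(R_l'R_l)^{-1/2}$ are therefore uniformly Lipschitz. Multiply them on the right by constant orthogonal matrices, chosen successively so that they agree at the integers. We obtain isometries $Q(s)$, $s\in\mathbb R$, that are $C$-Lipschitz in operator norm and whose ranges are good at $s$. Each range comes from at most three operations, so the constant in (8) is uniform.

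**Step 5: holomorphic smoothing.** Let $\varphi_\eta$ be the $\mathrm N(0,\eta^2)$ density, with $0<\eta\le\eta_0$. For $|\mathrm{Im}\,z|\le\eta$, define the holomorphic functions
$$\tilde Q(z)=\int\varphi_\eta(z-s)Q(s)\,ds,\qquad\tilde E(z)=\int\varphi_\eta(z-s)D(z,s)\{I-Q(s)Q(s)'\}\,ds .$$
With $x=\mathrm{Re}\,z$, we have $\int\varphi_\eta(z-s)ds=1$ and $|\varphi_\eta(z-s)|\le e^{1/2}\varphi_\eta(x-s)$. By (6) and the Lipschitz property,
$$\|\tilde Q(z)-Q(x)\|_{\rm op}+\|\tilde E(z)-I+Q(x)Q(x)'\|_{\rm op}\le C\eta. \tag{10}$$
For real $t$, we have $F(t,t)D(t,s)=F(s,t)$. Thus (8) gives
$$\|F(t,t)\tilde E(t)\|\le C\int\varphi_\eta(t-s)\bar\delta(s)^{1/2}\langle t-s\rangle^kds\le C\bar\delta(t)^{1/2}. \tag{11}$$

Now set
$$B=\tilde E+\tilde Q\tilde Q',\qquad R=(B^{-1})'\tilde Q,\qquad\hat Q=R(R'R)^{-1/2},\qquad X(z)=F(z,z)\hat Q(z).$$
By (10), we can fix $\eta$ so small that $B$ and $R'R$ are within $1/2$ of the identity in operator norm throughout the strip. The inverse and the inverse square root are then given by power series. So $X$ is holomorphic, real on $\mathbb R$, and bounded in norm by $C$.

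For real $t$, the operator $\hat E=I-\hat Q\hat Q'$ is an orthogonal projection with $R'\hat E=0$. Writing $F=F(t,t)$, we have
$$F=FBB^{-1}=F\tilde EB^{-1}+F\tilde QR'.$$
Hence $\|F\hat E\|^2\le C\bar\delta(t)$ by (11). Since $FF'-XX'=(F\hat E)(F\hat E)'$, (7) yields
$$\|X(t)X(t)'-G(t)\|\le C\bar\delta(t).$$

Finally, return to the original time scale with $X_K(t)=X(Kt)$. When $T\ge K$, each interval of length $1/K$ has $\nu_T$-measure at most $2/K$. The integral in the theorem is therefore at most $CK^{-1}\sum_l\bar\delta(l)^2\le CK^{-2\beta}$. ∎

### Proof of Theorem 2

The next lemma turns a small average error on an interval into a small error on a complex disc.

**Lemma 8.** *Let $p\ge1$ be an integer, $I=[t_0,t_0+w]\subset[0,1]$, $R\ge2w$ and $Tw\ge4p$. Let $Z$ and $P$ be holomorphic on $|z-t_0|\le R$ with $\|Z-P\|\le B$, and let $G$ be continuous on $I$. Put $e_I=\sup_I\|G-P\|$ and $\mathcal L_I=\int_I\min\{\|Z-G\|^2,1\}d\nu_T$. If $4p\mathcal L_I<w$, then*
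$$\sup_{|z-t_0|\le w}\|Z(z)-P(z)\|\le C_p\big\{(\mathcal L_I/w)^{1/2}+e_I+B(w/R)^p\big\}.$$

**Proof.** Split $I$ into $2p$ equal intervals. Each has $\nu_T$-measure at least $w/(4p)$, so it contains a point where $\|Z-G\|^2\le4p\mathcal L_I/w$. Keeping alternate intervals gives $p$ such points at mutual distance at least $w/(2p)$.

By Cauchy's estimates, $Z-P$ is within $2B(w/R)^p$ of its Taylor polynomial of degree $p-1$ on $|z-t_0|\le w$. Bound that polynomial by Lagrange interpolation at the $p$ points. The Lagrange basis polynomials have modulus at most $(4p)^{p-1}$ on this disc, which gives the claim. ∎

We first study $\Gamma^w$. Since $\beta\ge2k-1$, we have $\theta\le w^{2+1/(2k)}$. Let $P^w$ keep the entries of (2) with $u+v\ge k-1$ and set the others to zero. It is a polynomial whose degree and coefficients are bounded uniformly in $w$.

An entry with $u+v=k-1-l$, where $l\ge1$, equals
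$$\theta^{k-1+l}w^{-2l}\{1+(t/w)^2\}^{-l},\qquad\text{and}\qquad\theta^{k-1+l}w^{-2l}\le\theta^kw^{-2}=w^{\beta-1/2}.$$
The derivative of order $j$ of $\{1+(t/w)^2\}^{-l}$ has $L^2$ norm $Cw^{1/2-j}$. Therefore
$$\|\Gamma^w\|_\beta\le C,\qquad\sup_{t\in\mathbb R}\|\Gamma^w(t)-P^w(t)\|\le Cw^{\beta-1/2}. \tag{12}$$
Moreover, $P^w(\mathrm iw)$ is $\theta^{k-1}$ times a permutation matrix, and
$$\theta^{k-1}=w^{\beta+3/2}/\theta\ge w^{\beta-1/2-1/(2k)}. \tag{13}$$
The terms of (3) have disjoint supports and are positive semidefinite of rank at most $r$. By (12), the $m$th term has Sobolev norm at most $Cm^{-2}$. Hence $G^\circ\in\mathcal G_{H_0}(r,\beta)$.

Suppose that the asserted inequality fails for a large $K$. Constants may now depend on $b$ and $\xi$. Put $\zeta=\min\{\xi/2,1/(12k\beta)\}$, and choose $w=2^{-m}$ in $(K^{-1-\zeta}/2,K^{-1-\zeta}]$. We apply Lemma 8 with
$$t_0=1/m,\qquad R=1/K,\qquad G=G^\circ,\qquad P(z)=m^{-2\beta-2}I_r\otimes P^w(z-t_0),$$
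with $B=K^b+C$, and with a fixed integer $p\ge(b+2\beta)/\zeta$.

For large $K$, the cutoff in (3) equals one on $I$, so $e_I\le Cw^{\beta-1/2}$ by (12). Since $(1+\zeta)\{\beta-1/(3k)\}\le\beta-1/(4k)$, our supposition gives $\mathcal L_I\le Cw^{2\beta-2/(3k)}$. Also $Tw\ge K^{\xi/2}/2$ and $B(w/R)^p\le Cw^\beta$. The lemma therefore applies, and
$$\|Z(t_0+\mathrm iw)-P(t_0+\mathrm iw)\|\le Cw^{\beta-1/2-1/(3k)}.$$
By (13), every singular value of $P(t_0+\mathrm iw)$ is at least $m^{-2\beta-2}w^{\beta-1/2-1/(2k)}$. Because $w=2^{-m}$, this exceeds the preceding bound for large $K$. So $Z(t_0+\mathrm iw)$ is invertible, a contradiction. ∎

### Proof of Theorem 4

Let $K=\lceil N^{1/(2\beta+1)}\rceil$. Then $K\le T$ and $VK\asymp n\epsilon_N^2$. Apply Theorem 1 to $G$ and pad $X_K$ with zero columns. Apply it also to the nonnegative scalar function $\mu^*+\sup|\mu^*|$, and subtract the constant to obtain an approximation $\mu_K$ of $\mu^*$.

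The log-odds built from $(\mu_K,X_K)$ have mean squared error at most $C\epsilon_N^2$. Let $f$ range over $\mu_K$ and the entries of $X_K$. On $|\mathrm{Im}\,z|\le c/K$, we have $\sum_f|f(z)|^2\le CV$.

Put $\chi_N(z)=\int_{-1/2}^{3/2}\varphi_{1/\log N}(z-s)\,ds$. Then $|1-\chi_N|\le2e^{-(\log N)^2/8}$ on $[0,1]$. For large $N$, also $|\chi_N(z)|\le2\chi_N(\mathrm{Re}\,z)$ on the strip. Shifting the contour bounds the Fourier transform of $f\chi_N$ by $CV^{1/2}e^{-c|\omega|/K}$.

Let $\tilde f$ be the part of $f\chi_N$ with frequencies $|\omega|\le A$, where $A=C_1K\log N$. For a large constant $C_1$,
$$\sup_{[0,1]}|\tilde f-f|\le N^{-3},\qquad\sum_f\int_{\mathbb R}\tilde f^2\le CV .$$
For $a\in[A,2A]$, the spectral density $(2a\sqrt\pi)^{-1}e^{-\omega^2/(4a^2)}$ of the covariance kernel is at least $c/A$ on $[-A,A]$. The reproducing kernel Hilbert space norm thus satisfies $\|\tilde f\|_{\mathbb H}^2\le CA\int\tilde f^2$.

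For a process $W$ with parameter $a\ge1$, any $g\in\mathbb H$ and all $\varepsilon$ below an absolute constant,
$$\Pr\Big(\sup_{[0,1]}|W-g|\le\varepsilon\Big)\ge e^{-\|g\|_{\mathbb H}^2/2}\Pr\Big(\sup_{[0,1]}|W|\le\varepsilon\Big)\ge e^{-\|g\|_{\mathbb H}^2/2-Ca\log^2(a/\varepsilon)}.$$
The first inequality is the Gaussian shift inequality (Kuelbs et al., 1994). The second is Lemma 4.6 of van der Vaart and van Zanten (2009).

Condition on the events in (P2) and (P3). Apply this bound with $\varepsilon=N^{-3}$ and $g=\tilde f/\sigma_h$, taking $g=\tilde f$ for the baseline. With prior probability at least $\exp(-CVK\log^3N)$, every component of $(\mu,X)$ is then within $2N^{-3}$ of the corresponding $f$ on $[0,1]$. On that event, each log-odds differs from its value under $(\mu_K,X_K)$ by at most $CV^{1/2}N^{-3}\le\epsilon_N$. ∎

### Proof of Theorem 5

The upper bound follows the prior mass and testing method of Ghosal and van der Vaart (2007). For an entire function $f$, let $J(f)$ be the least integer $J\ge1$ such that $\sup_{\Omega_J}|f|\le J$. Define
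$$\mathcal F_M=\Big\{(\mu,X):J(\mu)+\sum_{i,h}J(x_{ih})\le M\Big\}.$$

**Lemma 9.** *For $M\ge1$, we have $\Pi(\mathcal F_M^c)\le e^{CV-c_0M}$. For $0<\varepsilon\le1$, the set $\mathcal F_M$ can be covered by $\exp\{CM\log^2(2M/\varepsilon)\}$ balls of $d_T$-radius $\varepsilon$.*

**Proof.** Given $a$, the process has the entire version
$$W(z)=e^{-a^2z^2}\sum_{l\ge0}\xi_l\frac{(\sqrt2az)^l}{\sqrt{l!}},$$
where the $\xi_l$ are independent standard normal variables. Thus $\mathbb E|W(z)|^2=\exp\{4a^2(\mathrm{Im}\,z)^2\}$. For an integer $J\ge a$, it follows that $\mathbb Ee^{c|W(z)|^2}\le C$ on $\Omega_{J/2}$.

The function $e^{c|W|^2}$ is subharmonic. Its supremum on $\Omega_J$ is therefore at most $J^2$ times its area integral over $\Omega_{J/2}$. Markov's inequality gives $\Pr\{J(W)>J\mid a\}\le CJ^2e^{-cJ^2}$, and hence $\mathbb E\{e^{c_0J(W)}\mid a\}\le Ce^{c_0a}$. Since $J(\sigma_hW)\le J(W)$, conditional independence and (P1) prove the first claim.

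If $J(f)=J$, then $|f|\le J$ on the Bernstein ellipse of $[0,1]$ with parameter $1+1/J$. The $l$th Chebyshev coefficient of $f$ thus has modulus at most $2J(1+1/J)^{-l}$ (Trefethen, 2013, Theorem 8.1). Truncate at degree $CJ\log(2M/\varepsilon)$ and round the coefficients. This gives a uniform net of accuracy $\varepsilon/(CM)$ and log-cardinality $CJ\log^2(2M/\varepsilon)$.

Changing every component by this accuracy changes each $s_{ij}$ by at most $\varepsilon$. There are at most $2^M$ possible vectors of values of $J$, and the second claim follows. ∎

**Lemma 10.** *Suppose that $\Pi(\mathcal B)>0$ and that $\sum_t\sum_{i>j}\{s_{ij}(t)-s_{ij}^*(t)\}^2\le\Delta$ on $\mathcal B$. For every event $\mathcal A$ and every test $\Phi$,*
$$\mathbb E_{S^*}\Pi(\mathcal A\mid Y)\le\frac1\Delta+\mathbb E_{S^*}\Phi+\frac{e^\Delta}{\Pi(\mathcal B)}\int_{\mathcal A}\mathbb E_S(1-\Phi)\,d\Pi .$$

**Proof.** Let $p_S$ be the likelihood. The second derivative of $\log(1+e^s)$ is at most $1/4$. Under $S^*$, the variable $\int\log(p_{S^*}/p_S)\,d\Pi(S\mid\mathcal B)$ therefore has mean at most $\Delta/8$ and variance at most $\Delta/4$. By the inequalities of Chebyshev and Jensen, $\int(p_S/p_{S^*})d\Pi\ge e^{-\Delta}\Pi(\mathcal B)$ with probability at least $1-1/\Delta$. Bayes' formula and Fubini's theorem finish the proof. ∎

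Take $\mathcal B$ from Theorem 4, $\Delta=Cn\epsilon_N^2$ and $\Phi=0$. For a large constant $C_2$, Lemmas 9 and 10 give, uniformly over the class,
$$\mathbb E_{S^*}\Pi(\mathcal F_M^c\mid Y)\to0,\qquad M=C_2VN^{1/(2\beta+1)}\log^3N. \tag{14}$$

Let $\gamma=\epsilon_N\log^3N$ and $\mathcal A=\mathcal F_M\cap\{d_T(\pi,\pi^*)>\gamma\}$. By Lemma 9, $\mathcal A$ is covered by $\exp(Cn\epsilon_N^2\log^5N)$ balls of radius $\gamma/2$ with centers in $\mathcal A$.

For a center $\pi_1$, put $v=\pi_1-\pi^*\in\mathbb R^n$ and reject when $v'(y-\pi^*)\ge\|v\|^2/4$. The statistic has mean zero under $\pi^*$ and mean at least $\|v\|^2/2$ throughout the ball. By Hoeffding's inequality, both error probabilities are at most $e^{-n\gamma^2/8}$. Let $\Phi$ be the maximum of these tests. Since $n\gamma^2=n\epsilon_N^2\log^6N$, Lemma 10 and Theorem 4 give $\mathbb E_{S^*}\Pi(\mathcal A\mid Y)\to0$. Together with (14), this proves the upper bound.

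For the lower bound, let $K=\lceil N^{1/(2\beta+1)}/8\rceil$, so that $K\le T/4$ for large $N$. Take a smooth $\phi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For bits $\omega_{il}\in\{0,1\}$, let $S=xx'$, where
$$x_i(t)=\alpha\quad(i\le V/2),\qquad x_i(t)=\alpha K^{-\beta}\sum_{l=0}^{K-1}\omega_{il}\,\phi(Kt-l)\quad(i>V/2).$$
For a small constant $\alpha>0$, all these functions belong to $\mathcal S_V(r,\beta,L)$.

Flipping one bit changes at most $2N/K$ log-odds, each by at most $\alpha^2K^{-\beta}$. The Kullback–Leibler divergence is thus at most $C\alpha^4\le1/2$. The flip also changes at least $cN/K$ probabilities of edges between the two halves by at least $cK^{-\beta}$, and different bits affect disjoint sets of these probabilities. There are at least $VK/2$ bits. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) bounds the minimax risk below by $cVNK^{-2\beta}/n\ge c\epsilon_N^2$. ∎

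### Proofs of Theorems 6 and 7

We first transfer Theorem 2 to the network model, where the diagonal is unobserved and the baseline is free.

**Lemma 11.** *Let $\beta\ge3$, $\xi>0$, $V\ge V_0$ and $K=4V_0M/V$. Suppose that $K$ is sufficiently large and $T\ge K^{1+\xi}$. If $(\mu,X)\in\mathcal F_M$ and $X$ has fewer than $H_0$ nonzero columns, then $d_T(\pi,\pi^\circ)^2\ge cK^{-2\beta+1/(2k)}$.*

**Proof.** Each residue class of nodes modulo $V_0$ has at least $V/(2V_0)$ members. At most $V/(4V_0)$ nodes have $\sum_hJ(x_{ih})>K$, and we discard them. Choose one remaining node from each class, uniformly and independently. This gives distinct nodes $i_u,j_u$ with label $u$, for $u=0,\dots,H_0$.

Any given pair of nodes is selected with probability at most $C/V^2$. Hence some selection satisfies
$$\sum_{u,v}\int(\pi_{i_uj_v}-\pi^\circ_{i_uj_v})^2d\nu_T\le Cd_T(\pi,\pi^\circ)^2 .$$
For $u,v=1,\dots,H_0$, define
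$$Z_{uv}=s_{i_uj_v}-s_{i_uj_0}-s_{i_0j_v}+s_{i_0j_0}=(x_{i_u}-x_{i_0})'(x_{j_v}-x_{j_0}).$$
Then $\det Z\equiv0$, and $\|Z\|\le CK^2\le K^3$ on $\Omega_K$. The same contrasts of $S^\circ$ equal $G^\circ$. Since the entries of $S^\circ$ are bounded,
$$\min\{|s_{ij}-s_{ij}^\circ|,1\}\le C|\pi_{ij}-\pi_{ij}^\circ|. \tag{15}$$
Therefore $\int\min\{\|Z-G^\circ\|^2,1\}d\nu_T\le Cd_T(\pi,\pi^\circ)^2$, and Theorem 2 applies. ∎

**Proof of Theorem 6.** We use the principle that sets of very small prior mass receive little posterior mass (Castillo, 2008), and iterate it over sample sizes. Constants may depend on the fixed $V$. Put
$$\gamma_T=\epsilon_NN^\rho,\qquad\lambda=\frac1{2\beta+1}+2\rho<\frac16,\qquad\mathcal B_T=\mathcal F_{T^{1/4}}\cap\{d_T(\pi,\pi^\circ)\le\gamma_T\}.$$
Note that $\gamma_T^2\asymp T^{\lambda-1}$.

Suppose the theorem is false. Since $H\ge r$ and $S^\circ\in\mathcal S_V(r,2,L)$, we may apply (14) with smoothness $2$. It shows that the expected posterior mass of $\mathcal F_{T^{1/4}}$ tends to one. So there is $\alpha>0$ such that
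$$\mathbb E_{S^\circ}\Pi(\mathcal B_T\mid Y)\ge2\alpha\qquad\text{for all large }T. \tag{16}$$
In particular, $\Pi(\mathcal B_T)>0$ for large $T$.

We claim that on $\mathcal B_T$, for large $T$ and all $i>j$,
$$\int(s_{ij}-s^\circ_{ij})^2d\nu_{2T}\le C\gamma_T^2. \tag{17}$$
Divide $[0,1]$ into intervals $I$ of length $w=1/\lceil T^{1/3}\rceil$. On each interval, apply Lemma 8 with $Z=s_{ij}$ and $G=s^\circ_{ij}$. Let $P$ be the Taylor polynomial of $G$ of degree $\beta-1$ at the left endpoint, and take $R=T^{-1/4}$, $B=CT^{1/2}$ and $p=18$.

By (15), $\sum_I\mathcal L_I\le C\gamma_T^2=o(w)$, so the hypotheses of the lemma hold. Also $e_I^2\le w^{2\beta-1}\int_I|G^{(\beta)}|^2$ and $B(w/R)^p\le C/T$. Since $\nu_{2T}(I)\le2w$, the integral in (17) is at most
$$C\sum_I(\mathcal L_I+we_I^2+wT^{-2})\le C(\gamma_T^2+w^{2\beta}+T^{-2})\le C\gamma_T^2 .$$
This proves the claim.

Now use Lemma 10 with $2T$ observation times, $\mathcal B=\mathcal B_T$, $\mathcal A=\mathcal B_{2T}$ and $\Phi=0$. By (17), we may take $\Delta=CT^\lambda$. With (16), this gives
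$$\Pi(\mathcal B_{2T})\ge\alpha e^{-CT^\lambda}\Pi(\mathcal B_T)\qquad\text{for all large }T.$$
The prior does not depend on $T$, so we can iterate from a large $T_0$. Summing the geometric series gives a constant $C_3$ such that
$$\Pi(\mathcal B_T)\ge e^{-C_3T^\lambda}\qquad\text{for }T=2^lT_0,\ l\ge0. \tag{18}$$

On the other hand,
$$\lambda\Big(2\beta+1-\frac1{2k}\Big)=1-\frac1{4k^2(2\beta+1)^2}<1 .$$
Hence $M_T=T^\lambda\log T$ satisfies $M_T^{-2\beta+1/(2k)}/\gamma_T^2\to\infty$. Since $H<H_0$, Lemma 11 shows that $\mathcal B_T\cap\mathcal F_{M_T}$ is empty for large $T$. Lemma 9 then gives $\Pi(\mathcal B_T)\le Ce^{-c_0T^\lambda\log T}$, which contradicts (18). ∎

**Proof of Theorem 7.** Take $M$ from (14). By (14) and Theorem 5, the expected posterior mass of
$$\mathcal F_M\cap\{d_T(\pi,\pi^\circ)\le\epsilon_N\log^3N\}$$
tends to one. Here $K=4V_0M/V\asymp N^{1/(2\beta+1)}\log^3N$. Since $N\le T^{1+1/\kappa}$ and $1+1/\kappa<2\beta+1$, there is $\xi>0$ with $T\ge K^{1+\xi}$ for large $N$. Moreover,
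$$K^{-2\beta+1/(2k)}\big/(\epsilon_N^2\log^6N)\to\infty .$$
By Lemma 11, for large $N$ every element of this set has at least $H_0$ nonzero columns, and therefore $H_+\ge H_0$. ∎
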